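\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ld}{\texttt{LD2Z}}
\newcommand{\pd}{\texttt{PD2Z}-$\nu$}

\title{Matching error bounds for Q-learning with \ld\ learning rate\\ and its generalization under heavy-tailed rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rates that decay to zero at a prescribed horizon are common in practice, but their theory for Q-learning is recent. For the power-law family (\pd: $\eta_t=\eta(1-t/n)^\nu$, with \ld\ the case $\nu=1$), Bonnerjee, Lou and Wu gave a moment bound of order $n^{-\nu/(2(\nu+1))}$, assuming $p\ge2$ reward moments and a small $\eta$. We determine the worst-case sup-norm error of these schedules up to a factor that depends on $p$ alone. The result covers every $p>1$, $\eta\in(0,1]$ and $\nu\ge0$. After the burn-in, our upper and lower bounds agree at every iteration, jointly in the schedule, the effective horizon $H$, and the numbers of states and actions, with no logarithmic gap. They are governed by one effective sample size, which also fixes the polynomial price in the dimension caused by heavy tails. As a consequence, we obtain the exact order of the iteration complexity of Q-learning under a $p$-th moment assumption, optimized over all deterministic schedules. At accuracy $\epsilon$, a tuned \pd\ schedule exceeds this optimum by a factor of exact order $(\nu+1)\log^{1/(\nu+1)}(H/\epsilon)$, which is $\log\log(H/\epsilon)$ for the best exponent.
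\end{abstract}

\section{Introduction}
Q-learning \cite{WD} estimates the optimal action-value function $\Q^\star$ of a Markov decision process (MDP) without estimating the model. For bounded rewards and classical step-sizes, its worst-case behavior is understood up to logarithms. Writing $H=(1-\gamma)^{-1}$ for the effective horizon, about $H^4/\epsilon^2$ synchronous iterations are necessary and sufficient for sup-norm accuracy $\epsilon$ \cite{Li}. This theory leaves out two features of applications. Rewards may have only a few moments, and step-sizes are often driven to zero at a known final time, as in the linear decay to zero (\ld) schedule \cite{Def,Berg}.

Bonnerjee, Lou and Wu \cite{BLW} took up both features. For power-law decay to zero (\pd), their Theorem 3.3 bounds the $p$-th moment of the last-iterate error by an exponentially small term plus $O(n^{-\nu/(2(\nu+1))})$. It requires $p\ge2$, $\nu\ge1/p$, and $\eta$ of order at most $1-\gamma$ as $\gamma\to1$. Its constant grows doubly exponentially in $\nu$, and it has no accompanying lower bound. It therefore does not decide what heavy tails cost, or how $\eta$ and $\nu$ should be chosen. We answer these questions in the worst case.

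\subsection{Main contributions}
Let there be $S$ states and $A$ actions, and put $D=SA$ and $\ell=\min\{H,\log D/\log A\}$.
\begin{itemize}
\item \textbf{Two-sided non-asymptotic bound.} At the final iterate, our main result reads as follows.
\begin{theorem}[Theorem \ref{thm:main}, Informal]
Let $p>1$ and $B=\frac{\eta n}{(\nu+1)H}\ge3$. Over all MDPs whose rewards have $p$-th moment at most one, and all initial errors at most $\delta$, the worst-case error of \pd\ is of exact order
\[
\delta e^{-\Theta(B)}+H\min\Big\{1,\sqrt{\frac{H\log D}{m}}\Big\}+\frac{HD^{1/p}}{m^{1-1/p}},
\qquad m=\frac{\ell\, n}{(\nu+1)HB^{1/(\nu+1)}}.
\]
\end{theorem}
The variance of the rewards may be infinite, and no stability condition beyond $\eta\le1$ is needed.
\item \textbf{Iteration complexity.} We find the exact order of the number of iterations needed under a $p$-th moment assumption, for each tuned \pd\ schedule and for the best deterministic schedule (Corollary \ref{cor:complexity}).
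\item \textbf{Arbitrary schedules.} Both sides of the main theorem follow from bounds for general step-sizes in $[0,1]$, which need not be monotone (Section \ref{se:general}).
\end{itemize}

\subsection{Related literature}
The closest work is \cite{BLW}, which builds on the analysis of \ld\ for stochastic gradient descent in \cite{Gold}. Exact asymptotic risks of related schedules for least squares appear in \cite{CBS}. Sup-norm bounds for Q-learning were developed in \cite{Wain,Li}; see \cite{Chen} for a recent account and \cite{Wang} for a fixed-instance expansion with bounded rewards. Under heavy tails, \cite{Chandak} gives finite-time moment bounds for stochastic approximation with infinite variance, and \cite{MM} analyzes a robust modification of Q-learning under finite variance. We know of no earlier matching bounds for unmodified Q-learning under a moment assumption, for any schedule.

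Several ingredients of our proofs are borrowed. Reading the data backwards along a randomly clocked path is the action-replay process of Watkins and Dayan \cite{WD}. Revealing the clock before maximizing is an information relaxation in the sense of \cite{BSS}. The truncation is of Fuk--Nagaev type \cite{FN}. Our quadratic perturbation of $\Q^\star$ is a one-step form of the total-variance argument of \cite{AMK}. Leaking self-loops and tied actions are the mechanisms behind the lower bounds of \cite{AMK,Li}. What we add is a decomposition of replay paths into pieces of about $\ell$ transitions, and a tree-shaped MDP on which every piece collects the largest fluctuation in the whole table.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and intervals of times contain integers only. For a random vector or scalar $X$, let $\|X\|_p=(\E|X|_\infty^p)^{1/p}$. Positive and negative parts are $z^+$ and $z^-$. Positive constants $c,C$ are universal, while $c_p,C_p$ depend only on $p$; all may change from line to line. We write $a\asymp_p b$ if $c_pb\le a\le C_pb$.

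\section{Preliminaries of Q-learning}
Let $\mathcal S$ and $\mathcal A$ be the state and action spaces, with $D=SA\ge2$, and let $\gamma\in(0,1)$. At time $t$ we observe, for each pair $x\in\mathcal S\times\mathcal A$, a reward $R_t(x)$ with mean $r(x)$ and a next state $N_t(x)$. These data are i.i.d.\ over $t$. They may be arbitrarily dependent within one time step. From a deterministic $\Q_0$, with deterministic step-sizes $\eta_t\in[0,1]$, synchronous Q-learning computes
\begin{equation}\label{eq:Q}
\Q_t(x)=(1-\eta_t)\Q_{t-1}(x)+\eta_t\big\{R_t(x)+\gamma V_{t-1}(N_t(x))\big\},\qquad V_t(s)=\max_a\Q_t(s,a).
\end{equation}
The target solves $\Q^\star(x)=r(x)+\gamma\E V^\star(N_t(x))$, where $V^\star(s)=\max_a\Q^\star(s,a)$. The Bellman noise is
\[
Z_t(x)=R_t(x)+\gamma V^\star(N_t(x))-\Q^\star(x).
\]
Throughout,
\[
H=\frac1{1-\gamma},\qquad \ell=\min\Big\{H,\frac{\log D}{\log A}\Big\}\ge1,\qquad \Pi_{u,t}=\prod_{j=u+1}^t\Big(1-\frac{\eta_j}H\Big),
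\]
with $\ell=H$ if $A=1$. The maximum is nonexpansive, so two runs of \eqref{eq:Q} on the same data satisfy
\begin{equation}\label{eq:couple}
|\Q_t-\Q_t'|_\infty\le\Pi_{0,t}|\Q_0-\Q_0'|_\infty.
\end{equation}

\section{Worst-case dynamics with \ld\ and \pd\ schedules}
Fix $p>1$. We work under one of two alternative conditions.
\begin{assumption}\label{ass:R}
$\E|R_t(x)|^p\le1$ for all $x$. In this case put $h=H$.
\end{assumption}
\begin{assumption}\label{ass:Z}
$\E|Z_t(x)|^p\le1$ for all $x$. In this case put $h=1$.
\end{assumption}
Any MDP with finite $p$-th reward moments satisfies both after rescaling. The first normalization is the usual one for sample complexity. The second measures the Bellman noise, as in \cite{BLW}. We need neither a margin condition nor a unique optimal policy.

\subsection{Non-asymptotic error bound}
Let $\eta_t=\eta(1-t/n)^\nu$, where $\nu=0$ means the constant schedule. Define
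\[
B=\frac{\eta n}{(\nu+1)H},\qquad \eta_\star=\eta\,(1\vee B)^{-\frac{\nu}{\nu+1}},\qquad m_t=\frac{\ell}{\eta_t\vee\eta_\star},
\]
and the rate function
\begin{equation}\label{eq:Phi}
\Phi_h(m)=H\min\Big\{1,\sqrt{\frac{h\log D}{m}}\Big\}+\frac{HD^{1/p}}{m^{1-1/p}}.
\end{equation}
This function is decreasing, and $\Phi_h(Cm)\ge\Phi_h(m)/C$ for $C\ge1$.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:Q} with the \pd\ schedule, where $\eta\in(0,1]$ and $\nu\ge0$. Let $t\in[n]$, and choose one of Assumptions \ref{ass:R} and \ref{ass:Z}.
\begin{enumerate}
\item[(a)] Every MDP satisfying the assumption obeys
\[
\|\Q_t-\Q^\star\|_p\le\Pi_{0,t}|\Q_0-\Q^\star|_\infty+C_p\,\Phi_h(m_t),
\]
and $\Pi_{0,t}\le\exp\{1-B+B(1-t/n)^{\nu+1}\}$.
\item[(b)] Let $\gamma\ge1/2$, $S\ge5$, $A\ge1$ and $\sum_{u\le t}\eta_u\ge2H$. For every $\delta\ge0$,
\[
\sup\ \E|\Q_t-\Q^\star|_\infty\ge c\,\big\{\Pi_{0,t}\,\delta+\Phi_h(m_t)\big\}.
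\]
The supremum is over the MDPs with these $S,A,\gamma$ that satisfy the assumption, and over $|\Q_0-\Q^\star|_\infty\le\delta$.
\end{enumerate}
\end{theorem}
Theorem \ref{thm:main} is proved in Appendix \ref{app:C}. The condition on $\sum_u\eta_u$ in (b) excludes only the burn-in, during which $\Pi_{0,t}\ge e^{-4}$.

The quantity $m_t$ acts as an effective sample size. With $A$ actions, about $\log D/\log A$ transitions can suffice to reach any pair, and information crosses one transition in about $1/(\eta_t\vee\eta_\star)$ iterations. The maximum in \eqref{eq:Q} can thus select the largest of $D$ sample means of length $m_t$, and it can repeat this selection $H/\ell$ times before discounting takes effect.

\begin{remark}[Relation to Theorem 3.3 of \cite{BLW}]
Fix all parameters except $n$, with $\nu>0$. Then $\eta_\star$ is of order $n^{-\nu/(\nu+1)}$. For $p\ge2$, part (a) yields the two regimes $\sqrt{\eta_t}$ and $n^{-\nu/(2(\nu+1))}$ of \cite{BLW}, and part (b) shows that they cannot be improved. For $p<2$, the exact worst-case rate of the last iterate is $n^{-\frac{(p-1)\nu}{p(\nu+1)}}$.

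The explicit dependence on $\gamma$ printed in \cite{BLW} needs a correction, so the two upper bounds cannot be compared term by term. Take $p=2$, $\nu=1$, $\eta=1/(2H)$, $\Q_0=\Q^\star$ and $t=n/2$, with $n$ large. The printed bound is then at most $2(6\sum_x\E Z_t(x)^2)^{1/2}$. For $S=5$ and $A=2$, under Assumption \ref{ass:Z}, this is at most $2\sqrt{60}$. However, $m_t=4H\ell\le16H$, so part (b) provides an MDP with error at least $c\sqrt H$. Our proofs use no result of \cite{BLW}.
\end{remark}

For linear decay and finite variance, substitution in part (a) gives the following.
\begin{corollary}
Under Assumption \ref{ass:R} with $p=2$, the \ld\ schedule with $2H/n\le\eta\le1$ satisfies
\[
\|\Q_n-\Q^\star\|_2\le e^{1-\eta n/(2H)}|\Q_0-\Q^\star|_\infty+CH\sqrt{\frac{H\log D+D}{\ell}}\Big(\frac{\eta H}{n}\Big)^{1/4}.
\]
\end{corollary}

\subsection{Iteration complexity and the choice of \texorpdfstring{$\nu$}{nu}}
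Take $\Q_0=0$. The \emph{complexity} of a family of schedules is the least $n$ for which some member achieves $\|\Q_n-\Q^\star\|_p\le\epsilon$ on all MDPs with the given $S,A,\gamma$ that satisfy Assumption \ref{ass:R}. Put
\begin{equation}\label{eq:neps}
n_\epsilon=\frac H\ell\Big\{\frac{H^3\log D}{\epsilon^2}+D^{\frac1{p-1}}\Big(\frac H\epsilon\Big)^{\frac p{p-1}}\Big\}.
\end{equation}
\begin{corollary}\label{cor:complexity}
There is a universal $c_0>0$ such that the following hold for $\gamma\ge1/2$, $S\ge5$ and $0<\epsilon\le c_0H$.
\begin{enumerate}
\item[(i)] The family of all deterministic schedules in $[0,1]$ has complexity $\asymp_p n_\epsilon$.
\item[(ii)] For every $\nu\ge0$, the \pd\ family with $\eta$ tuned has complexity
\[
\asymp_p\ (\nu+1)\{\log(H/\epsilon)\}^{\frac1{\nu+1}}\,n_\epsilon.
\]
\item[(iii)] If $\nu$ is tuned too, the complexity is $\asymp_p n_\epsilon\log\log(H/\epsilon)$, attained at $\nu+1=\log\log(H/\epsilon)$.
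\end{enumerate}
\end{corollary}
Corollary \ref{cor:complexity} is proved in Appendix \ref{app:C}. In particular, tuned \ld\ improves on every constant step-size by a factor of order $\sqrt{\log(H/\epsilon)}$.

\begin{remark}[The price of heavy tails]
For deterministic rewards in $[0,1]$ and $\epsilon\le1$, \cite{Li} obtains the orders $H^4/\epsilon^2$ if $A\ge2$ and $H^3/\epsilon^2$ if $A=1$, up to logarithms. These correspond to the first term of \eqref{eq:neps}. The second term is the cost of having only $p$ moments. For $p=2$ we get $n_\epsilon=H^3(H\log D+D)/(\ell\epsilon^2)$. Thus the number of samples \emph{per pair} grows almost linearly in $D$, whatever the schedule. For fixed $D$, $\epsilon$ and $A\ge2$, the scaling $H^4$ persists exactly when $p\ge3/2$.
\end{remark}

\begin{remark}[An untuned $\eta$]
Fix $D$, $A\ge2$, $p\ge2$ and $\nu>0$, and take $\eta$ of order $1/H$. Then $m_n$ reaches the required order $H^3/\epsilon^2$ when $n$ is of order $H^{4+2/\nu}\epsilon^{-2-2/\nu}$. This is the order stated in Remark 3.4 of \cite{BLW}, where unbounded rewards are offered as an explanation of the gap to \cite{Li}. Our lower bound for the first term of $\Phi_H$ uses deterministic rewards in $[0,1]$, so the gap is caused by the choice of $\eta$.

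Next fix everything except $n$ and $\nu$. For $B\ge1$, $m_n$ is of order $n^{\nu/(\nu+1)}/(\nu+1)$, uniformly in $\nu$. The best exponent is therefore of order $\log n$, and for $p\ge2$ it gives the error $\sqrt{\log n/n}$. The smaller order $\log\log n$ suggested in \cite{BLW} reflects the growth of the constant there.
\end{remark}

\section{Arbitrary learning schedules}\label{se:general}
Now let $\eta_1,\dots,\eta_t\in[0,1]$ be arbitrary and not all zero. The upper bound depends on the largest step-size that has not yet been forgotten,
\[
\bar\eta_t=\max_{u\in[t]}\ \eta_u\sqrt{\Pi_{u,t}}.
\]
\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:R} or \ref{ass:Z},
\[
\|\Q_t-\Q^\star\|_p\le\Pi_{0,t}|\Q_0-\Q^\star|_\infty+C_p\,\Phi_h(\ell/\bar\eta_t).
\]
\end{theorem}
The lower bound depends on the length of a recent window whose step-sizes add up to order $H$.
\begin{theorem}\label{thm:lower}
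Let $\gamma\ge1/2$, $S\ge5$ and $A\ge1$. Suppose that $I=(t_0,t_1]\subseteq[t]$ satisfies
\[
\sum_{u\in I}\eta_u\ge H,\qquad \sum_{t_0<u\le t}\eta_u\le3H.
\]
For each of Assumptions \ref{ass:R} and \ref{ass:Z}, there is an MDP satisfying it, with nonnegative rewards, on which the run started at $\Q_0=\Q^\star$ obeys
\[
\E|\Q_t-\Q^\star|_\infty\ge c\,\Phi_h(\ell|I|/H).
\]
\end{theorem}
These theorems are proved in Appendices \ref{app:A} and \ref{app:B}. They match whenever there is such a window with $|I|\le CH/\bar\eta_t$. For \pd\ this holds with a universal $C$, which is why Theorem \ref{thm:main} is uniform in $\nu$.

\section{Discussion \& Limitations}
We have determined the worst-case error of Q-learning with \pd\ schedules under any moment of order $p>1$. The lower bounds are worst-case statements. The hard MDP may depend on $t$ and on the schedule, and a particular MDP can be much easier. The hard instances have tied optimal actions. An arbitrarily small change of the rewards breaks the ties without affecting the bounds, but a fixed action gap may allow better rates.

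We have not optimized the dependence of the constants on $p$. The analysis is confined to synchronous sampling and deterministic step-sizes, and the lower bounds do not apply to algorithms that clip the rewards. We do not revisit the central limit theorem or the invariance principles of \cite{BLW}.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:A}
By \eqref{eq:couple} we may assume $\Q_0=\Q^\star$. Put $m=\ell/\bar\eta_t\ge1$. We bound the error by a maximum over backward paths, count those paths, and then treat the heavy-tailed noise and the transition noise in turn.

\subsection{Step I: backward paths}
Let $\omega_1,\dots,\omega_t$ be independent of each other and of the data. The variable $\omega_u$ equals \emph{stay}, \emph{move} or \emph{stop} with probabilities $1-\eta_u$, $\gamma\eta_u$ and $(1-\gamma)\eta_u$. We call $\omega$ the clock, and write $\E_\omega$ for the expectation over it alone. Let $\tau$ be the largest time of a stop, with $\tau=1$ if there is none. Then $\PP(\tau\le u)=\Pi_{u,t}$ for $u\in[t]$.

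A \emph{path} is a sequence of pairs $x_t,\dots,x_\tau$ such that, for $\tau<u\le t$,
\[
x_{u-1}=x_u\ \text{ if }\omega_u=\text{stay},\qquad x_{u-1}\in\{N_u(x_u)\}\times\mathcal A\ \text{ if }\omega_u=\text{move}.
\]
For an array $\xi_u(x)$, let $T(\xi)$ be the maximum of $\sum_{u=\tau}^t\eta_u\xi_u(x_u)$ over all paths. Suppose that $Y_0\le0$ and
\begin{equation}\label{eq:sub}
Y_u(x)\le(1-\eta_u)Y_{u-1}(x)+\gamma\eta_u\max_aY_{u-1}(N_u(x),a)+\eta_u\xi_u(x)
\end{equation}
for all $u$ and $x$. We claim that
\begin{equation}\label{eq:path}
\max_xY_t(x)\le\E_\omega T(\xi).
\end{equation}
To see this, set $F_0=0$. Let $F_u(x)-\eta_u\xi_u(x)$ equal $F_{u-1}(x)$, $\max_aF_{u-1}(N_u(x),a)$ or $0$, according as $\omega_u$ is stay, move or stop. Then $\max_xF_t(x)=T(\xi)$. Since $F_{u-1}$ does not depend on $\omega_u$, and $\max_a\E_\omega\le\E_\omega\max_a$, induction gives $Y_u\le\E_\omega F_u$. This proves \eqref{eq:path}.

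\subsection{Step II: counting paths}
Fix the clock and an interval $I\subseteq[\tau,t]$. The restriction of a path to $I$ is determined by the data and a \emph{label}, which consists of the pair at time $\max I$ and the actions chosen at the moves in $I\setminus\{\min I\}$. The set of labels does not depend on the data. For a fixed label, $x_u$ depends only on the data at times larger than $u$. Let each $\phi_u(x)$ be a function of the data at time $u$. Integrating out the data in increasing order of time gives
\begin{equation}\label{eq:mgf}
\E\exp\Big\{\sum_{u\in I}\phi_u(x_u)\Big\}\le\prod_{u\in I}\max_x\E e^{\phi_u(x)}.
\end{equation}

Let $K$ be the number of moves in $(\tau,t]$, and let $L=\lfloor\log D/\log A\rfloor\ge\ell/2$, with $L=\infty$ if $A=1$. Split $[\tau,t]$ into $J\le1+K/L$ intervals $I_1,\dots,I_J$, each containing at most $L$ of these moves. Each $I_j$ has at most $D^2$ labels, and $[\tau,t]$ has $DA^K\le D^{2J}$ labels. With $\hat\eta=\max_{\tau\le u\le t}\eta_u$ and $\Lambda=\sum_{u=\tau}^t\eta_u$, we claim that
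\begin{equation}\label{eq:clock}
\E_\omega\Lambda\le H,\qquad \E_\omega[J\hat\eta]\le10H/m.
\end{equation}

The first bound holds because $\E_\omega\Lambda=\sum_u\eta_u\Pi_{u,t}=H\sum_u(\Pi_{u,t}-\Pi_{u-1,t})$. For the second, note that $\hat\eta\le\bar\eta_t\Pi_{\tau,t}^{-1/2}$. Since $u\mapsto\Pi_{u,t}$ is the distribution function of $\tau$ on $[t]$,
\[
\E_\omega\big[\Pi_{\tau,t}^{-1/2}\one\{\tau\le u\}\big]\le\int_0^{\Pi_{u,t}}y^{-1/2}\,dy=2\Pi_{u,t}^{1/2}.
\]
In particular $\E_\omega\hat\eta\le2\bar\eta_t$. Given $\tau$, a time $u>\tau$ is a move with probability $\gamma\eta_u/(1-\eta_u/H)\le\eta_u$. Using $1-\sqrt{1-z}\ge z/2$, we obtain
\[
\E_\omega[K\hat\eta]\le2\bar\eta_t\sum_u\eta_u\Pi_{u,t}^{1/2}\le4H\bar\eta_t\sum_u\big(\Pi_{u,t}^{1/2}-\Pi_{u-1,t}^{1/2}\big)\le4H\bar\eta_t.
\]
Hence $\E_\omega[J\hat\eta]\le(2+8H/\ell)\bar\eta_t\le10H/m$.

\subsection{Step III: noise with \texorpdfstring{$p$}{p} moments}
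Let $\xi_u(x)$ be a function of the data at time $u$, with mean zero and $\|\xi_u(x)\|_p\le1$. Fix the clock and one interval $I_j$. Put
\[
\sigma_j^2=\sum_{u\in I_j}\eta_u^2,\qquad b_j^p=D\sum_{u\in I_j}\eta_u^p.
\]
We show that
\begin{equation}\label{eq:block}
\Big\|\Big(\max_{\text{labels}}\sum_{u\in I_j}\eta_u\xi_u(x_u)\Big)^+\Big\|_p\le C_p\big(\sigma_j\sqrt{\log D}+b_j\big).
\end{equation}
We may assume $b_j>0$. Define
\[
w_u(x)=\eta_u\xi_u(x)\one\{|\eta_u\xi_u(x)|\le b_j\},\qquad \Omega_u=\max_x|\eta_u\xi_u(x)-w_u(x)|.
\]
The variables $\Omega_u$, $u\in I_j$, are independent, and $\sum_u\E\Omega_u^p\le b_j^p$. Each of them is zero or exceeds $b_j$, so $\sum_u\E\Omega_u\le b_j$. Rosenthal's inequality for independent nonnegative variables \cite{Ros} states that
\[
\Big\|\sum_u\Omega_u\Big\|_p\le C_p\max\Big\{\sum_u\E\Omega_u,\ \Big(\sum_u\E\Omega_u^p\Big)^{1/p}\Big\}.
\]
So the truncation costs at most $C_pb_j$, for all labels at once.

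For the truncated sums, take $\lambda=\min\{\log D/(2b_j),\sqrt{\log D}/\sigma_j\}$. Then $e^{\lambda|w_u(x)|}\le\sqrt D$, and also $|\E w_u(x)|\le\E\Omega_u$. We use the inequality $e^z\le1+z+z^2+|z|^pe^{|z|}$. If $p\ge2$, the quadratic term is controlled by $\E w_u(x)^2\le\eta_u^2$. If $p<2$, it is controlled by $z^2\le|z|^pe^{|z|}$. In both cases,
\[
\log\E e^{\lambda w_u(x)}\le\lambda\E\Omega_u+\lambda^2\eta_u^2+2\sqrt D\,\lambda^p\eta_u^p.
\]
The sum of the right side over $I_j$ is at most
\[
\lambda b_j+\lambda^2\sigma_j^2+2(\lambda b_j)^pD^{-1/2}\le C_p\log D.
\]
By \eqref{eq:mgf} and Lemma \ref{lem:max}, the positive part of the maximal truncated sum has $p$-norm at most $C_p\lambda^{-1}\log D$. This proves \eqref{eq:block}.

H\"older's inequality over $j$ gives
\[
\sum_j\sigma_j\le(J\hat\eta)^{1/2}\Lambda^{1/2},\qquad \sum_jb_j\le D^{1/p}(J\hat\eta)^{1-1/p}\Lambda^{1/p}.
\]
The variable $T(\xi)$ is at most the sum of the maxima over the $I_j$. Apply Minkowski's inequality, then H\"older's inequality over $\omega$, and then \eqref{eq:clock}. The result is
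\begin{equation}\label{eq:heavy}
\|(\E_\omega T(\xi))^+\|_p\le C_pH\Big\{\sqrt{\frac{\log D}m}+\frac{D^{1/p}}{m^{1-1/p}}\Big\}\le C_p\Phi_1(m).
\end{equation}
For the last inequality, note that $\log D>m$ implies $\sqrt{\log D/m}\le\log D/m\le pD^{1/p}m^{1/p-1}$.

Under Assumption \ref{ass:Z}, the arrays $Y_u=\pm(\Q_u-\Q^\star)$ satisfy \eqref{eq:sub} with $\xi=\pm Z$. So \eqref{eq:path} and \eqref{eq:heavy} prove the theorem in that case.

Under Assumption \ref{ass:R}, let $\tilde\Q_u$ be the run from $\Q^\star$ with the same next states and with $r$ in place of $R_u$. The arrays $Y_u=\pm(\Q_u-\tilde\Q_u)/2$ satisfy \eqref{eq:sub} with $\xi_u=\pm(R_u-r)/2$. Therefore
\begin{equation}\label{eq:reward}
\|\Q_t-\tilde\Q_t\|_p\le C_p\Phi_1(m)\le C_p\Phi_H(m).
\end{equation}

\subsection{Step IV: transition noise}
It remains to bound $\tilde\Q_t-\Q^\star$ under Assumption \ref{ass:R}. Since $|r|\le1$, all entries of $\Q^\star$ and $\tilde\Q_u$ lie in $[-H,H]$. Put $\theta=\sqrt{H\log D/m}$. If $\theta>1/2$, the trivial bound $2H$ suffices. Otherwise define
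\[
f_\pm(z)=z\pm\theta\,(H-z^2/H),\qquad |z|\le H.
\]
These functions are nondecreasing and $2$-Lipschitz, and they map $[-H,H]$ into itself. Also $0\le\pm(f_\pm(z)-z)\le\theta H$. By monotonicity, $\max_af_\pm(\Q^\star(s,a))=f_\pm(V^\star(s))$. Consequently the arrays $Y_u^\pm=\pm(\tilde\Q_u-f_\pm(\Q^\star))$ satisfy $Y^\pm_0\le0$ and \eqref{eq:sub} with
\[
\xi_u^\pm(x)=\pm\big\{r(x)+\gamma f_\pm(V^\star(N_u(x)))-f_\pm(\Q^\star(x))\big\}.
\]

The perturbation creates a negative drift proportional to the variance. Fix $x$, and let $\mu$ and $\varsigma^2$ be the mean and variance of $V^\star(N_u(x))$. Since $\Q^\star(x)=(1-\gamma)Hr(x)+\gamma\mu$, convexity gives $\Q^\star(x)^2\le H+\gamma\mu^2$. Hence
\[
\E\xi_u^\pm(x)=\theta\Big\{-1+\frac{\Q^\star(x)^2-\gamma(\mu^2+\varsigma^2)}H\Big\}\le-\frac{\theta\gamma\varsigma^2}H.
\]
The variable $\xi_u^\pm(x)$ has variance at most $4\gamma^2\varsigma^2$ and lies within $2H$ of its mean. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find that for $0\le\lambda\le\theta/(4H)$,
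\[
\log\E e^{\lambda\xi_u^\pm(x)}\le-\lambda\theta\gamma\varsigma^2/H+4\lambda^2\gamma^2\varsigma^2\le0.
\]
Fix a clock with $\hat\eta>0$; otherwise $T(\xi^\pm)=0$. Apply \eqref{eq:mgf} on $[\tau,t]$ with $\phi_u=\theta\eta_u\xi_u^\pm/(4H\hat\eta)$. Lemma \ref{lem:max} then gives
\[
\|T(\xi^\pm)^+\|_p\le\frac{4H\hat\eta}{\theta}\,(2J\log D+p).
\]
Together with \eqref{eq:path} and \eqref{eq:clock}, this yields
\[
\|\tilde\Q_t-\Q^\star\|_p\le\theta H+C_p\frac{H^2\log D}{\theta m}\le C_p\,\theta H.
\]
Adding \eqref{eq:reward} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:B}
Put $m=\ell|I|/H\ge1$ and $m'=\lceil204m\rceil$. The \emph{mass} of a set of times is the sum of its step-sizes. Let $\mathcal F_u$ be generated by the data up to time $u$.

\subsection{Step I: the MDP}
Suppose first that $A\ge2$. Start with $k=\lfloor(S+1)/3\rfloor\ge2$ leaves. Given a level with $k'\ge2$ nodes, divide it into $\lceil k'/A\rceil\le2k'/3$ groups of size at most $A$, and give each group a parent. Continue until one root remains. By induction the tree has at most $3k-2\le S-1$ nodes. All leaves have the same depth
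\[
d=\lceil\log k/\log A\rceil\le\log D/\log A.
\]
At an inner node, each action leads deterministically to a child, and every child can be reached. At a leaf, one action \emph{returns} to the root, and the other $A-1$ pairs are \emph{loops}. The remaining states are absorbing sinks with zero reward.

If $A=1$, take instead one sink and $S-1$ leaves with one loop each. In both cases the number $M$ of loops satisfies $M\ge\max\{2,D/8\}$, so $\log M\ge\frac14\log D$.

Let $q\in\{0,1/(2H)\}$ and $\beta_u(x)\sim\mathrm{Bernoulli}(q)$. At time $u$, a loop $x$ leads to a sink if $\beta_u(x)=1$, and back to its own leaf otherwise. The loop rewards have a common bounded nonnegative law with mean $r$, to be chosen in Step IV. All these variables are independent. Put
\[
g=\gamma(1-q),\qquad v=r/(1-g).
\]
Every other pair in the tree has the deterministic reward $(1-\gamma)v\le r$. The Bellman equation shows that $\Q^\star=v$ away from the sinks. The Bellman noise is $Z_u(x)=R_u(x)-r+\gamma v(q-\beta_u(x))$ on loops, and zero elsewhere.

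Let $\Delta_u=\Q_u-\Q^\star$ and $W_u(s)=\max_a\Delta_u(s,a)$. On the sinks $\Delta_u$ stays zero. For any other pair $x$, let $s(x)$ be its next state, ignoring the possible jump to a sink. Define
\[
\xi_u(x)=Z_u(x)+\gamma(q-\beta_u(x))W_{u-1}(s(x))
\]
on loops, and $\xi_u(x)=0$ elsewhere. Then
\begin{equation}\label{eq:super}
\Delta_u(x)\ge(1-\eta_u)\Delta_{u-1}(x)+g\eta_uW_{u-1}(s(x))+\eta_u\xi_u(x).
\end{equation}
On loops this is an equality, by \eqref{eq:Q}. On the other pairs, which exist only if $A\ge2$, equality holds with $\gamma$ in place of $g$. Every node has such a pair, so induction shows that $\Delta_u\ge0$ on these pairs and that
\begin{equation}\label{eq:Wpos}
W_u\ge0\qquad\text{if }A\ge2.
\end{equation}
Since $g\le\gamma$, \eqref{eq:super} follows.

Finally, $g\ge3/8$ and $1-g\le3/(2H)$. The bound $1-z\ge e^{-2z}$ on $[0,3/4]$ therefore gives
\begin{equation}\label{eq:survive}
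\Pi'_{u,t}:=\prod_{j=u+1}^t\big(1-(1-g)\eta_j\big)\ge e^{-9},\qquad t_0\le u\le t.
\end{equation}

\subsection{Step II: the best loop of an interval}
Define
\[
G(l)=\E\max_{x\text{ loop}}\frac1l\sum_{u=1}^lZ_u(x)\ge0.
\]
A sample mean is the average of its leave-one-out means, so $G$ is nonincreasing by convexity. For an interval $U$, let $\hat x_U$ be the loop maximizing $\sum_{u\in U}Z_u(x)$, with ties broken in a fixed order. We claim that
\begin{equation}\label{eq:gain}
\begin{aligned}
\E\xi_u(\hat x_U)&=0&&\text{if }u\notin U,\\
\E\xi_u(\hat x_U)&\ge G(|U|)-q\,\E\max_sW_{u-1}(s)^-&&\text{if }u\in U.
\end{aligned}
\end{equation}
If $u\notin U$, then $(\hat x_U,W_{u-1})$ is independent of the data at time $u$, which gives the first line. Let $u\in U$. By symmetry in time, $\E Z_u(\hat x_U)=G(|U|)$. The rest of $\E\xi_u(\hat x_U)$ equals $\gamma\sum_x\E[\rho(x)W_{u-1}(s(x))]$, where
\[
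\rho(x)=\E\big[(q-\beta_u(x))\one\{\hat x_U=x\}\,\big|\,\mathcal F_{u-1}\big].
\]
When all other variables are fixed, the indicator is nonincreasing in $\beta_u(x)$. Hence $\rho(x)\ge0$. Also $\sum_x\rho(x)\le q$. This gives the second line.

\subsection{Step III: accumulating the gains}
Write $\mathcal E=\E|\Delta_t|_\infty$. We prove that
\begin{equation}\label{eq:HG}
\mathcal E\ge c\,H\,G(m').
\end{equation}

\textbf{Case 1: $A=1$.} Here $|I|=m$, and \eqref{eq:super} is a linear equality. It gives $\Delta_t=\sum_u\eta_u\Pi'_{u,t}\xi_u$ and $\E[\Delta_t\mid\mathcal F_u]=\Pi'_{u,t}\Delta_u$. By Jensen's inequality and \eqref{eq:survive}, $\E|\Delta_u|_\infty\le e^9\mathcal E$ for $t_0\le u\le t$. Now \eqref{eq:gain} yields
\[
\mathcal E\ge\E\Delta_t(\hat x_I)\ge e^{-9}HG(|I|)-3Hq\,e^9\mathcal E.
\]
Since $3Hq\le3/2$, \eqref{eq:HG} follows.

\textbf{Case 2: $A\ge2$.} If $H<51d$, put $J=1$ and $I_1=I$. Otherwise put $J=\lfloor H/(51d)\rfloor$. In that case go backwards from $t_1$ and cut consecutive intervals $I_1,\dots,I_J\subseteq I$, each of mass between $50d$ and $51d$. This is possible because $\eta_u\le1$. Write $\hat x_j=\hat x_{I_j}$. Let $j(u)=j$ on $I_j$, let $j(u)=1$ for $u>t_1$, and let $j(u)=J$ for $u<\min I_J$.

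Take a clock as in Appendix \ref{app:A}, with $g$ in place of $\gamma$. We define a backward walk $X_t,X_{t-1},\dots$ that carries a target index $i$. It starts at $X_t=\hat x_1$ with $i=1$, and a stay leaves it unchanged. At a move at time $u$, it passes to the state $s(X_u)$ and chooses $X_{u-1}$ as follows.
\begin{itemize}
\item At the root, it resets $i=j(u)$ and takes an action towards the leaf of $\hat x_i$.
\item At any other inner node, it continues towards that leaf.
\item At that leaf, it takes $\hat x_i$ if $i=j(u)$, and the return action otherwise.
\end{itemize}
For fixed data, $X_u$ depends only on $\omega_{u+1},\dots,\omega_t$. At a move, $W_{u-1}(s(X_u))\ge\Delta_{u-1}(X_{u-1})$. Iterating \eqref{eq:super} down to $\Delta_0=0$ therefore gives
\begin{equation}\label{eq:walk}
\Delta_t(\hat x_1)\ge\E_\omega\sum_{u=\tau}^t\eta_u\xi_u(X_u).
\end{equation}

All leaves have depth $d$. So the clock alone determines the index $i$ at each time, and whether $X_u$ is a loop; if it is, then $X_u=\hat x_i$. Fix the clock and take expectations over the data. By \eqref{eq:Wpos} and \eqref{eq:gain}, every term in \eqref{eq:walk} has nonnegative expectation. This expectation is at least $\eta_uG(|I_j|)$ if $u\in I_j$ and the walk is on a loop with index $j$.

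If $H<51d$, the walk never leaves $\hat x_1$, and $\mathcal E\ge e^{-9}HG(|I|)$. Moreover $\ell\ge\min\{H,d\}\ge H/51$, so $|I|\le51m$. This gives \eqref{eq:HG}.

Now let $H\ge51d$, so that $d\le\ell$. After $2d+1$ moves within $I_j$, the walk is on a loop with index $j$, and it remains there for the rest of $I_j$. Indeed, it needs at most $d$ moves to select a return action, one to reach the root, and $d$ more to select $\hat x_j$.

Call $u\in I_j$ \emph{good} if $I_j\cap(u,t]$ has mass at least $24d$. The good times of $I_j$ have mass at least $25d$. Let $u$ be good, and condition on $\tau\le u$, an event of probability at least $e^{-9}$. The number of moves in $I_j\cap(u,t]$ is then a sum of independent Bernoulli variables with mean $\mu\ge24gd\ge9d$. By Chebyshev's inequality, it is at least $\mu/2\ge2d+1$ with probability at least $1-4/\mu\ge1/2$. Therefore
\[
\mathcal E\ge\tfrac{25}2e^{-9}\,d\sum_{j=1}^JG(|I_j|).
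\]
We have $J\ge H/(102d)$, and at least half of the intervals satisfy $|I_j|\le2|I|/J\le204m$. This proves \eqref{eq:HG}.

\subsection{Step IV: choosing the noise}
It suffices to attain each term of \eqref{eq:Phi} separately.

\emph{The second term.} Take $q=0$ and $b=(2Mm')^{1/p}$. Let a loop reward equal $b/2$ with probability $b^{-p}$, and zero otherwise. Both assumptions hold. Among $Mm'$ such rewards, at least one is nonzero with probability at least $1-e^{-1/2}$. Hence
\[
G(m')\ge\frac b{2m'}\Big(1-e^{-1/2}-\frac1{2M}\Big)\ge\frac b{16m'}\ge c\,\frac{D^{1/p}}{m^{1-1/p}}.
\]

\emph{The first term for $h=1$.} Take $q=0$ and $\mathrm{Bernoulli}(3/4)$ loop rewards. Assumption \ref{ass:Z} holds, and $Z_u=\frac14-(1-R_u)$ on loops. Lemma \ref{lem:binomial} gives $G(m')\ge c\min\{1,\sqrt{\log D/m}\}$.

\emph{The first term for $h=H$.} Take $q=1/(2H)$ and loop rewards equal to one. All rewards are deterministic and lie in $[0,1]$, so Assumption \ref{ass:R} holds. Here $\gamma v\ge H/3$, and Lemma \ref{lem:binomial} gives
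\[
G(m')\ge cH\min\big\{q,\sqrt{q\log M/m'}\big\}\ge c\min\big\{1,\sqrt{H\log D/m}\big\}.
\]
Inserting these bounds in \eqref{eq:HG} completes the proof. \qed

\section{Proofs for the \texorpdfstring{\pd}{PD2Z} schedule}\label{app:C}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\kappa=\nu/(\nu+1)$ and
\[
y_u=B(1-u/n)^{\nu+1}=\frac1H\int_u^n\eta(1-z/n)^\nu\,dz.
\]
The step-sizes are nonincreasing and at most one. So for $0\le u\le t$,
\begin{equation}\label{eq:y}
\frac1H\sum_{j=u+1}^t\eta_j\le y_u-y_t\le1+\frac1H\sum_{j=u+1}^t\eta_j.
\end{equation}
Thus $\Pi_{u,t}\le e^{1-(y_u-y_t)}$, which includes the stated bound on $\Pi_{0,t}$. If $B\ge1$, then $\eta_u=\eta_\star y_u^\kappa$ and $\eta_t\vee\eta_\star=\eta_\star(1\vee y_t)^\kappa$.

(a) By Theorem \ref{thm:upper}, it suffices to show that $\bar\eta_t\le2(\eta_t\vee\eta_\star)$. If $B<1$, this is clear because $\eta_\star=\eta$. If $B\ge1$, write $z=y_u-y_t$. Then $y_u\le(1\vee y_t)(1+z)$, and
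\[
\eta_u\sqrt{\Pi_{u,t}}\le(\eta_t\vee\eta_\star)(1+z)e^{(1-z)/2}\le2(\eta_t\vee\eta_\star).
\]

(b) By \eqref{eq:y}, $B\ge2$. Let $t_1$ and $t_0$ be the largest integers such that $(t_1,t]$ has mass at least $H/2$ and $(t_0,t]$ has mass at least $2H$. Since $H\ge2$, the window $I=(t_0,t_1]$ satisfies the conditions of Theorem \ref{thm:lower}. For $u\in I$, \eqref{eq:y} gives $y_u\ge y_t+1/2$, so $\eta_u\ge(\eta_t\vee\eta_\star)/2$. It follows that $\ell|I|/H\le6m_t$, and the supremum is at least $c\Phi_h(m_t)$.

The supremum is also at least $\Pi_{0,t}\delta$, which is the exact error for zero rewards and $\Q_0\equiv\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complexity}]
Take $c_0\le e^{-4}$ and put $m_\epsilon=\ell n_\epsilon/H$. Note that $|\Q^\star|_\infty\le H$ and $n_\epsilon\ge H(H/\epsilon)^2$. The noise term in our upper bounds is at most $\epsilon/2$ once $m\ge C_pm_\epsilon$. Conversely, if $c_0$ is small enough, then $c\Phi_H(m)\le2\epsilon$ forces the minimum in \eqref{eq:Phi} to be less than one, and hence forces $m\ge c_pm_\epsilon$. For \pd\ with $B\ge1$, we have
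\begin{equation}\label{eq:mn}
m_n=\frac{\ell n}{(\nu+1)HB^{1/(\nu+1)}}.
\end{equation}

\emph{Upper bounds.} For (i), take $\eta_u=2H/(2H+u)$. Then $1-\eta_j/H\le(\eta_j/\eta_{j-1})^2$, so $\bar\eta_n=\eta_n\le2H/n$ and $\Pi_{0,n}\le(2H/n)^2$. Theorem \ref{thm:upper} gives accuracy $\epsilon$ for $n\ge C_pn_\epsilon$.

For (ii), choose $\eta$ so that $B=2\log(H/\epsilon)$. Then $\eta\le1$ whenever $n\ge(\nu+1)n_\epsilon$, and $H\Pi_{0,n}\le He^{1-B}\le\epsilon/2$. Now apply Theorem \ref{thm:main}(a) and \eqref{eq:mn}.

\emph{Lower bounds.} Suppose that a schedule achieves accuracy $\epsilon$. When all rewards equal one, the error is exactly $H\Pi_{0,n}$, so $H\Pi_{0,n}\le\epsilon$. Since $\Pi_{0,n}\ge\exp(-2\sum_u\eta_u/H)$, we obtain
\[
\sum_u\eta_u\ge\tfrac H2\log(H/\epsilon)\ge2H.
\]
By \eqref{eq:couple}, the runs started at $\Q^\star$ have error at most $2\epsilon$.

For (i), apply Theorem \ref{thm:lower} to the shortest window $(t_0,n]$ of mass at least $H$. It gives $\ell n/H\ge c_pm_\epsilon$. For (ii), Theorem \ref{thm:main}(b) with $\delta=0$ gives $m_n\ge c_pm_\epsilon$, while \eqref{eq:y} gives $B\ge\frac12\log(H/\epsilon)$. The claim follows from \eqref{eq:mn}.

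Finally, for $b\ge e$ the minimum of $kb^{1/k}$ over $k\ge1$ is $e\log b$, attained at $k=\log b$. The constants in (ii) do not depend on $\nu$, so (iii) follows.
\end{proof}

\section{Auxiliary Results}
\begin{lemma}\label{lem:max}
Let $\lambda>0$ and $a\ge0$. If $\E e^{\lambda X_i}\le e^a$ for all $i\in[M]$, then $\|(\max_iX_i)^+\|_p\le(\log M+a+p)/\lambda$.
\end{lemma}
\begin{proof}
Markov's inequality and a union bound give $\PP(\lambda\max_iX_i>\log M+a+y)\le e^{-y}$. A standard exponential variable has $p$-norm $\Gamma(p+1)^{1/p}\le p$.
\end{proof}

\begin{lemma}\label{lem:binomial}
Let $X_1,\dots,X_M$ be i.i.d.\ $\mathrm{Binomial}(l,q)$, where $M\ge2$ and $0<q\le1/4$. With $\mu=lq$,
\[
\E\max_i(\mu-X_i)\ge c\min\{\mu,\sqrt{\mu\log M}\}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality in $X_1$, the left side is at least $\E\max_{i\ge2}(\mu-X_i)^+$. Put $a=\min\{\mu,\frac34\log(M-1)\}$.

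If $a<8$, then $\mu<8$ or $\log M\le12$, so a lower bound $c\min\{\mu,\sqrt\mu\}$ suffices. The variable $Y=\mu-X_2$ has variance $\sigma^2\in[3\mu/4,\mu]$ and satisfies $\E Y^4\le3\sigma^4+\sigma^2$. By H\"older's inequality,
\[
2\E Y^+=\E|Y|\ge\frac{\sigma^3}{(\E Y^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{3\sigma^2+1}}\ge c\min\{\mu,\sqrt\mu\}.
\]

If $a\ge8$, put $\theta=\sqrt{a/\mu}\le1$. Let $P$ and $P'$ be the binomial laws with success probabilities $q$ and $q(1-\theta)$, and let $F=[0,\mu-\theta\mu/2]$. Chebyshev's inequality gives $P'(F)\ge1-4/a\ge1/2$. Moreover,
\[
\int\Big(\frac{dP'}{dP}\Big)^2dP=\Big(1+\frac{\theta^2q}{1-q}\Big)^l\le e^{4a/3}\le M-1.
\]
By the Cauchy--Schwarz inequality, $P(F)\ge1/(4(M-1))$. So some $X_i$ with $i\ge2$ lies in $F$ with probability at least $1-e^{-1/4}$. On that event,
\[
\max_{i\ge2}(\mu-X_i)\ge\tfrac12\sqrt{a\mu}\ge c\min\{\mu,\sqrt{\mu\log M}\}.\qedhere
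\]
\end{proof}

\end{document}
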